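# Necessary and Sufficient Conditions for Moments of Absolute Tour Sums in Regenerative Simulation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\pi$ be a probability distribution on a space $\mathcal X$ and let $g$ be a real, $\pi$-integrable function. Markov chain Monte Carlo estimates $E_\pi g$ by the average $\bar g_n$ of $g$ over the first $n$ states of a Markov chain $\Phi=\{X_0,X_1,\dots\}$ with transition kernel $P$. We take $\Phi$ to be *Harris ergodic*, meaning aperiodic, irreducible and positive Harris recurrent with invariant distribution $\pi$. We also assume a one-step minorization condition

$$P(x,\cdot)\ge s(x)\,Q(\cdot)\quad\text{for all }x,\qquad c:=E_\pi s>0, \tag{1}$$

where $s:\mathcal X\to[0,1]$ and $Q$ is a probability measure. A run started from $Q$ can then be cut into independent and identically distributed (iid) *tours*. Write $N$ for the length of the first tour and $S(g)=\sum_{j<N}g(X_j)$ for the sum of $g$ along it.

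Regenerative simulation builds a standard error from the tours. It is justified when $N$ and $S(g)$ have finite second moments. The usual way to verify this is the main result of Hobert, Jones, Presnell, and Rosenthal [2002].

**Theorem 1.** *Let $\Phi$ be Harris ergodic and satisfy (1). If $\Phi$ is geometrically ergodic and $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, then $E_QN^2<\infty$ and $E_QS(g)^2<\infty$.*

Later work has gone in two directions.

*Remark 1.* Jones, Haran, Caffo, and Neath [2006] and Bednorz and Łatuszyński [2007] replaced the exponents $2$ and $2+\varepsilon$ by $p$ and $p+\varepsilon$. Banerjee and Vats [2023] allowed polynomial ergodicity and multi-step minorization. Douc, Guillin, and Moulines [2008] bounded tour moments under subgeometric drift conditions. The connection between mixing rates and the moments of $N$ is older [Bolthausen, 1982].

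*Remark 2.* More is known about second moments. For square-integrable $g$, the central limit theorem (CLT) for $\bar g_n$ is equivalent to $E_QS(g-E_\pi g)^2<\infty$ [Chen, 1999, Bednorz, Łatuszyński, and Latała, 2008]. The quantile condition of Doukhan, Massart, and Rio [1994] therefore suffices; see also Rio [2017, Chapter 9]. Under geometric ergodicity it holds when $E_\pi g^2\log(e+|g|)<\infty$. Recently, Brown, Rosenthal, and Zhou [2026] characterized the CLT through the Poisson equation for $g$, and Cuny and Lin [2026] studied the chains for which every square-integrable function obeys it.

For a given chain, these conditions on rates and moments are only sufficient, and the exact criteria concern second moments alone. We give a necessary and sufficient condition for every moment of $S(|g|)$, assuming neither reversibility nor a rate of convergence. Apart from $\pi$, it involves only the probability that a tour visits a set. Define

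$$\kappa(A)=\Pr\nolimits_Q(X_j\in A\text{ for some }j<N),\qquad m(t)=\sup\Big\{\frac1c\int_A|g|\,d\pi:\ \kappa(A)\le t\Big\}. \tag{2}$$

We prove that, for every $p>1$,

$$E_QS(|g|)^p<\infty\quad\Longleftrightarrow\quad\int_0^1\Big(\frac{m(t)}t\Big)^p\,dt<\infty. \tag{3}$$

Applied to $1+|g|$ with $p=2$, this gives a sufficient condition for the conclusion of Theorem 1. The condition is also necessary if $g$ is bounded above or below. For other $g$ it ignores cancellation within a tour, as does the proof of Theorem 1.

The equivalence (3) comes from our main result, Theorem 2. That theorem bounds the whole distribution of $S(|g|)$ from above and below, in the increasing convex order, with a universal constant. Section 2 states it and derives the weakest condition on the distribution of $|g|$, first for a given chain with nonatomic $\pi$ and then for a given mixing rate. Section 3 contains the proofs. In Section 4 we show that the finiteness of these moments does not depend on the minorization. For Harris ergodic Gibbs samplers satisfying (1), it does not depend on the scan either.

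## 2 Minorization, Hitting Probabilities, and the Moments of a Tour

In the split chain associated with (1), a tour that is at $x$ ends there with probability $s(x)$, and the next tour starts from $Q$. Thus $(X_j)_{j<N}$ is a killed Markov chain with kernel $K(x,\cdot)=P(x,\cdot)-s(x)Q(\cdot)$. For $f\ge0$,

$$E_QS(f)=c^{-1}E_\pi f \tag{4}$$

[Nummelin, 1984, Chapters 4 and 5]. The set function $\kappa$ is monotone and countably subadditive, and $\kappa(\mathcal X)=1$. By (4), it has the same null sets as $\pi$. All sets and functions below are measurable.

For a random variable $\zeta$ and $t>0$, put

$$\zeta^*(t)=\inf\{y\ge0:\Pr(|\zeta|>y)\le t\},\qquad \zeta^{**}(t)=\frac1t\int_0^t\zeta^*(u)\,du.$$

Tour sums are considered under $\Pr_Q$, and $g^*$ is computed under $\pi$. We use three classical facts [Bennett and Sharpley, 1988, Chapters 2 and 3].

* The map $\zeta\mapsto\zeta^{**}(t)$ is subadditive, and $E[|\zeta|;B]\le t\zeta^{**}(t)$ when $\Pr(B)\le t$.
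* (Majorization.) If $\zeta_1^{**}\le\zeta_2^{**}<\infty$ on $(0,1]$, then $E\Psi(|\zeta_1|)\le E\Psi(|\zeta_2|)$ for every nondecreasing convex $\Psi$.
* (Hardy's inequality.) For $p>1$, the operator taking $f$ to $t^{-1}\int_0^tf$ has norm $p/(p-1)$ on $L^p(0,\infty)$.

The sum $S(|g|1_A)$ vanishes unless the tour visits $A$. Hence (4) and the first fact give

$$m(t)\le\int_0^tS(|g|)^*(u)\,du. \tag{5}$$

Let $\hat m$ be the least concave majorant of $m$ on $[0,\infty)$. The right side of (5) is concave, so (5) also holds for $\hat m$. It follows that $\hat m$ is continuous and nondecreasing, vanishes at $0$, and is constant on $[1,\infty)$. Let $z$ be its right derivative. With $\xi$ uniform on $(0,1)$, define

$$Z=z(\xi),\qquad Y=\int_\xi^1\frac{z(r)}r\,dr.$$

Both variables have the same mean as $S(|g|)$.

We say that $\Psi:[0,\infty)\to[0,\infty)$ has *order* $p\ge1$ if it is convex, $\Psi(0)=0$, and $\Psi(\lambda y)\le\lambda^p\Psi(y)$ for all $\lambda\ge1$ and $y\ge0$.

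**Theorem 2.** *Let $\Phi$ be Harris ergodic and satisfy (1), and let $g$ be $\pi$-integrable. For every nondecreasing convex $\Psi:[0,\infty)\to[0,\infty)$,*

$$E\Psi(Z)\le E_Q\Psi\big(S(|g|)\big)\le E\Psi(70\,Y). \tag{6}$$

*If $\Psi$ has order $p$, then*

$$E\Psi(Z)\le E_Q\Psi\big(S(|g|)\big)\le E\Psi(70\,p\,Z), \tag{7}$$

*so the middle term is finite if and only if $E\Psi(Z)$ is finite. For $p>1$, with $J_p^p=\int_0^\infty(m(t)/t)^p\,dt$,*

$$\frac{p-1}p\,J_p\le\big[E_QS(|g|)^p\big]^{1/p}\le210\,p\,J_p. \tag{8}$$

*In particular, (3) holds.*

*Remark 3.* Both sides of (6) are sharp, apart from the number 70. Let $z_0\ge0$ be any nonincreasing integrable function on $(0,1)$. For iid uniform sampling with $s\equiv1$ and $g=z_0$, both $Z$ and $S(g)$ are distributed as $z_0(\xi)$.

For the upper bound, fix $0<\rho<1$. Consider the chain on $\{0,1,\dots\}$ that moves from $k$ to $k+1$ with probability $\rho$ and otherwise returns to $0$. Take $s\equiv1-\rho$, $Q=\delta_0$ and $g(k)=\rho^{-k}\int_{\rho^{k+1}}^{\rho^k}z_0$. Then $\kappa(A)=\rho^{\min A}$, so $\hat m(t)\le\int_0^tz_0$. On the other hand, $S(g)$ has the law of

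$$\sum_{k:\,\rho^k\ge\xi}g(k)\ \ge\ \rho\int_\xi^1\frac{z_0(r)}r\,dr.$$

Thus 70 cannot be replaced by a number below 1. The choice $z_0(t)=t^{-\gamma}$ with $\gamma\uparrow1/p$ shows that the factor $p$ in (7) is needed. The choice $z_0(t)=\log(1/t)$ shows that an exponential moment of $Z$ need not pass to $S(g)$, so the equivalence does require a growth restriction on $\Psi$.

*Remark 4.* The function $\kappa$ is a capacity, and comparing measures with capacities is Maz'ya's method for Sobolev inequalities [Maz'ya, 2011]. Integrals like the one in (3) occur in Maz'ya and Netrusov [1995]. For symmetric Markov processes, the operator bound behind Lemma 2 below is a known consequence of the capacitary strong type inequality; see Fukushima and Uemura [2003]. Our proof uses the maximum principle in place of symmetry. In the opposite direction, Benjamini, Pemantle, and Peres [1995] estimate hitting probabilities of general chains from second moments of occupation sums.

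Theorem 1 uses only the distribution of $|g|$. We next identify the best hypothesis of that kind for a given chain. Let

$$U(t)=\sup\{\pi(A):\kappa(A)\le t\}.$$

A *quantile function* will mean a nonnegative, nonincreasing, right-continuous, integrable function on $(0,1)$.

**Theorem 3.** *Let $\Phi$ be Harris ergodic and satisfy (1), and let $p>1$.*

*(a) Let $G$ be a quantile function. If*

$$\int_0^1\Big(\frac1t\int_0^{U(t)}G(u)\,du\Big)^p dt<\infty, \tag{9}$$

*then $E_QS(|g|)^p<\infty$ for every $g$ with $g^*=G$. The converse holds when $\pi$ is nonatomic.*

*(b) Let $W:(0,1]\to(0,\infty)$ be nonincreasing. If, for some constant $C$,*

$$\pi(A)\le C\,W(\pi(A))\,\kappa(A)\quad\text{whenever }\pi(A)>0, \tag{10}$$

*then $E_QS(|g|)^p<\infty$ for every $g$ with $\int_0^1W^{p-1}(g^*)^p\,du<\infty$. The converse holds when $\int_0^uW^{p-1}\le C'uW(u)^{p-1}$ for some $C'$ and all $u\in(0,1]$.*

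Take $W(u)=\log^\theta(e/u)$ with $\theta\ge0$. The integral in (b) is then finite exactly when

$$E_\pi|g|^p\log^{\theta(p-1)}(e+|g|)<\infty \tag{11}$$

[Bennett and Sharpley, 1988, Section 4.6]. So (11) guarantees a finite $p$th moment for all $g$ if and only if (10) holds with this $W$. That property of the chain does not involve $p$.

Only lower bounds on $\kappa$ are needed to verify (9) or (10), and a mixing rate supplies one. Let $\alpha(n)$ be the strong mixing coefficient, that is, the supremum of $|\mathrm{Cov}_\pi(f_1(X_0),f_2(X_n))|$ over functions $f_1,f_2$ with values in $[0,1]$.

**Theorem 4.** *Let $p>1$, let $a(1)\ge a(2)\ge\cdots$ tend to zero, and put $v(u)=\min\{n\ge1:a(n)\le u\}$. For a quantile function $G$, consider the condition*

$$\int_0^1v(u)^{p-1}G(u)^p\,du<\infty. \tag{12}$$

*(a) Let $\Phi$ be Harris ergodic and satisfy (1), with $\alpha(n)\le a(n)$ for all $n\ge1$. If $g^*=G$ and (12) holds, then $E_QS(|g|)^p<\infty$.*

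*(b) If (12) fails, there are a chain as in (a) and a function $g\ge0$ with $g^*=G$ such that $E_QS(g)^p=\infty$.*

*Remark 5.* A geometrically ergodic chain has exponentially small $\alpha(n)$ [Nummelin and Tuominen, 1982]. For such a chain, $N$ has all moments, and $E_\pi|g|^p\log^{p-1}(e+|g|)<\infty$ implies $E_QS(|g|)^p<\infty$. This contains Theorem 1 and its $p+\varepsilon$ version. The power of the logarithm cannot be lowered, because the chain constructed for (b) is geometrically ergodic when $a$ is geometric. For $p=2$, (12) is the condition of Doukhan et al. [1994], and (a) is known in substance by Remark 2. The sharpness of that condition for the CLT was studied there and by Bradley [1997].

*Remark 6.* The logarithmic condition can suffice without geometric ergodicity. Let $\pi$ be uniform on $(0,1)$, and set $s(x)=1/\log(e/x)$, $Q(dx)=c^{-1}s(x)\,dx$ and $P(x,\cdot)=s(x)Q+(1-s(x))\delta_x$. This is a reversible chain of the type used by Doukhan et al. [1994]. Here $\kappa(A)=Q(A)\ge c^{-1}\int_0^{\pi(A)}s$, so (10) holds with $W(u)=\log(e/u)$. Every $g$ with $E_\pi g^2\log(e+|g|)<\infty$ therefore obeys the CLT [Meyn and Tweedie, 1993, Theorem 17.2.2].

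However, $\Pr_Q(N>n)=\int(1-s)^n\,dQ$ is not exponentially small. By Lemmas 1 and 2 of Hobert et al. [2002], the chain is not geometrically ergodic. This answers in the negative a question raised by Cuny and Lin [2026] after their Proposition 3.8.

## 3 Proof of the Main Results

For $f\ge0$ write $Vf(x)=E_xS(f)=\sum_{j\ge0}K^jf(x)$, which may be infinite. The first lemma is a form of the classical maximum principle.

**Lemma 1.** *Let $f\ge0$ and $h=Vf$. For every $y>0$,*

$$y\,\kappa(\{h>2y\})\le E_QS(f1_{\{h>y\}}).$$

*Proof.* Start a tour at any $x$. Nothing is added to $S(f1_{\{h\le y\}})$ before the tour first enters $\{h\le y\}$. At that time, the expected remaining sum of $f$ is at most $y$. Hence $V(f1_{\{h\le y\}})\le y$ everywhere, and so $V(f1_{\{h>y\}})\ge y$ on $\{h>2y\}$. Now start from $Q$ and apply the strong Markov property at the first entrance of the tour into $\{h>2y\}$. □

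**Lemma 2.** *Let $f\ge0$ be $\pi$-integrable and put $\nu(A)=E_QS(f1_A)$. Suppose that $\nu(A)\le b\,\kappa(A)$ for all $A$, where $b>0$. Then, for $0<t\le1$,*

$$S(f)^{**}(t)\le16\,b\,\log\Big(1+\frac{\nu(\mathcal X)}{8bt}\Big).$$

*Proof.* For $\varphi\ge0$ define $T\varphi=V(f\varphi)$, and let $h=T\varphi$. The hypothesis and Lemma 1 give

$$y\,\nu(h>2y)\le b\int_{\{h>y\}}\varphi\,d\nu.$$

Integrating over $0<y<M/2$ yields

$$\frac18\int(h\wedge M)^2\,d\nu\le b\int\varphi\,(h\wedge M)\,d\nu.$$

The left side is finite. Apply the Cauchy–Schwarz inequality and let $M\to\infty$ to obtain

$$\|T\varphi\|_{L^2(\nu)}\le8b\,\|\varphi\|_{L^2(\nu)}.$$

We now use Kac's moment method [see Fitzsimmons and Pitman, 1999]. For $n\ge1$,

$$S(f)^n\le n!\sum_{0\le j_1\le\dots\le j_n<N}f(X_{j_1})\cdots f(X_{j_n}).$$

Repeated use of the Markov property, followed by the Cauchy–Schwarz inequality, gives

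$$E_QS(f)^n\le n!\int T^{n-1}1\,d\nu\le n!\,(8b)^{n-1}\nu(\mathcal X).$$

Summing the exponential series shows that $E_Q[e^{S(f)/(16b)}-1]\le\nu(\mathcal X)/(8b)$. By Jensen's inequality,

$$e^{S(f)^{**}(t)/(16b)}\le\frac1t\int_0^te^{S(f)^*(u)/(16b)}\,du\le1+\frac{\nu(\mathcal X)}{8bt}.\qquad\square$$

The next lemma cuts an arbitrary function into pieces to which Lemma 2 applies.

**Lemma 3.** *Let $\mu$ be a finite nonzero measure on $\mathcal X$, and put $b_k=2^k\mu(\mathcal X)$. There are sets $\mathcal X=B_0\supset B_1\supset\cdots$ such that, for every $k\ge0$,*

$$b_k\,\kappa(B_k)\le\mu(B_k)\qquad\text{and}\qquad\mu\big(A\cap(B_k\setminus B_{k+1})\big)\le2b_k\,\kappa(A)\quad\text{for all }A.$$

*Proof.* The first inequality holds for $B_0$. Given $B_k$, choose a maximal family of disjoint subsets $A$ of $B_k$ satisfying $\mu(A)>b_{k+1}\kappa(A)$. Each member has positive $\mu$-measure, so the family is countable, and possibly empty. Let $B_{k+1}$ be its union. Countable subadditivity of $\kappa$ gives the first inequality for $B_{k+1}$.

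By maximality, $\mu(A)\le b_{k+1}\kappa(A)$ for every $A\subset B_k\setminus B_{k+1}$. The second inequality follows because $\kappa$ is monotone. □

*Proof of Theorem 2.* We may assume that $g\ge0$ and $E_\pi g>0$. Write $S=S(g)$. For $0<t\le1$, Fubini's theorem gives

$$Z^{**}(t)=\frac{\hat m(t)}t,\qquad Y^{**}(t)=\frac{\hat m(t)}t+\int_t^1\frac{z(r)}r\,dr=\int_t^\infty\frac{\hat m(r)}{r^2}\,dr. \tag{13}$$

Since (5) holds for $\hat m$, we have $Z^{**}\le S^{**}$. Majorization gives the first inequality in (6).

For the second, apply Lemma 3 to $\mu(A)=c^{-1}\int_Ag\,d\pi$. Put

$$g_k=g1_{B_k\setminus B_{k+1}},\qquad t_k=\mu(B_k)/b_k.$$

The sequence $t_k$ is nonincreasing, with $t_0=1$ and $\kappa(B_k)\le t_k\le2^{-k}$. In particular, $m(t_k)\ge\mu(B_k)=b_kt_k$. By concavity, $\hat m(r)/r\ge b_k$ whenever $0<r\le t_k$. As the $b_k$ double at each step,

$$\sum_{k\ge0}b_k\,1(r\le t_k)\le\frac{2\hat m(r)}r\qquad(r>0). \tag{14}$$

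Fix $0<t\le1$, and let $\ell$ be the first index with $t_\ell<t$. Then

$$S=S(g1_{B_\ell})+\sum_{k<\ell}S(g_k).$$

The first term has mean $\mu(B_\ell)\le m(t)$, so $S(g1_{B_\ell})^{**}(t)\le\hat m(t)/t$. For $k<\ell$, Lemma 2 applies to $g_k$ with $b=2b_k$ and $\nu(\mathcal X)\le b_kt_k$. Because $t_k\ge t$,

$$S(g_k)^{**}(t)\le32\,b_k\log\Big(1+\frac{t_k}{16t}\Big)\le2b_k+32\,b_k\int_t^{t_k}\frac{dr}r.$$

Add these bounds, and use (14) and then (13):

$$S^{**}(t)\le5\,\frac{\hat m(t)}t+64\int_t^1\frac{\hat m(r)}{r^2}\,dr\le70\,Y^{**}(t).$$

Majorization completes the proof of (6).

Next let $\Psi$ have order $p$. The measure $\omega(d\lambda)=p^{-1}\lambda^{-1-1/p}d\lambda$ is a probability measure on $(1,\infty)$. Since $z$ vanishes on $[1,\infty)$,

$$Y=\int p\,\lambda^{1/p}z(\lambda\xi)\,\omega(d\lambda).$$

Jensen's inequality and the growth condition give

$$E\Psi(70Y)\le\int\lambda\,E\Psi\big(70\,p\,z(\lambda\xi)\big)\,\omega(d\lambda)=E\Psi(70\,p\,Z).$$

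This proves (7).

It remains to compare $\|Z\|_p$ with $J_p$. Hardy's inequality and $m\le\hat m$ give $J_p\le\frac p{p-1}\|Z\|_p$. In the other direction, let $d(t)=\sup_{r\ge t}m(r)/r$. The affine function $r\mapsto(t+r)d(t)$ dominates $m$, and hence $\hat m$. Thus $z(t)\le\hat m(t)/t\le2d(t)$. Since $m$ is nondecreasing,

$$d(t)^p\le p\int_t^\infty m(r)^pr^{-p-1}\,dr.$$

Integration over $t>0$ gives $\|Z\|_p\le2p^{1/p}J_p\le3J_p$. Now (8) follows from (7). Finally, $m$ is bounded, so $J_p$ is finite exactly when the integral in (3) is. □

**Lemma 4.** *Let $p>1$ and suppose that (10) holds. If $G$ is a quantile function and $F(u)=\int_0^uG$, then*

$$\int_0^\infty\Big(\frac{F(U(t))}t\Big)^pdt\le\Big(\frac p{p-1}\Big)^pC^{p-1}\int_0^1W^{p-1}G^p\,du.$$

*Proof.* Absorb $C$ into $W$. If $0<u<U(t)$, some $A$ has $\pi(A)>u$ and $\kappa(A)\le t$. Then (10) and the monotonicity of $W$ give $t\ge u/W(u)$. Write $F(U(t))^p=p\int_0^{U(t)}GF^{p-1}\,du$ and integrate first over $t$. The left side is at most

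$$\frac p{p-1}\int_0^1G(u)\Big(\frac{F(u)}u\Big)^{p-1}W(u)^{p-1}\,du.$$

Put $H=W^{(p-1)/p}G$. Since $W$ is nonincreasing, the integrand is at most $H(u)\big(u^{-1}\int_0^uH\big)^{p-1}$. The inequalities of Hölder and Hardy finish the proof. □

*Proof of Theorem 3.* (a) Let $F(u)=\int_0^uG$. If $g^*=G$, then $m(t)\le c^{-1}F(U(t))$, so (9) is sufficient by (3).

Suppose that $\pi$ is nonatomic. Take $A_0=\mathcal X$. For $k\ge1$, choose $A_k$ with $\kappa(A_k)\le2^{-k}$ and $\pi(A_k)\ge U(2^{-k})/2$. The sets $D_k=\bigcup_{j\ge k}A_j$ decrease and satisfy $\kappa(D_k)\le2^{1-k}$. Their intersection is therefore $\pi$-null.

Map each $D_k\setminus D_{k+1}$ to the interval $(\pi(D_{k+1}),\pi(D_k))$ so that $\pi$ is carried to Lebesgue measure, ignoring null sets. This defines a uniformly distributed function $\eta$ on $\mathcal X$. The function $g=G(\eta)$ has $g^*=G$. For $2^{-k-1}<t\le2^{-k}$, the concavity of $F$ gives

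$$c\,m(4t)\ge\int_{D_k}g\,d\pi=F(\pi(D_k))\ge\tfrac12F(U(t)).$$

If (9) fails, (3) now shows that $E_QS(g)^p=\infty$.

(b) Sufficiency follows from (a) and Lemma 4. Suppose that (10) fails for every $C$. Choose sets $A_k$ with $u_k=\pi(A_k)>0$ and

$$\Big(\frac{u_k}{W(u_k)\,\kappa(A_k)}\Big)^{p-1}\ge4^{kp}.$$

Put

$$g=\sum_{k\ge1}2^{-k}\big(u_kW(u_k)^{p-1}\big)^{-1/p}1_{A_k}.$$

Since $W$ is nonincreasing, $f\mapsto(\int W^{p-1}(f^*)^p)^{1/p}$ is a norm [Lorentz, 1951]. The $k$th summand has norm at most $2^{-k}(C')^{1/p}$, so $g$ has finite norm. In particular $g$ is integrable, and we may redefine it on the null set where it is infinite.

By (4) and Hölder's inequality, $E_QS(1_A)^p\ge(\pi(A)/c)^p\kappa(A)^{1-p}$ when $\pi(A)>0$. Hence $E_QS(g)^p\ge c^{-p}2^{kp}$ for every $k$. □

*Proof of Theorem 4.* (a) Integrating (1) gives $\pi\ge cQ$. We may therefore use $f_1=c\,dQ/d\pi$ and $f_2=1_A$ in the definition of $\alpha(n)$, obtaining $|QP^n(A)-\pi(A)|\le a(n)/c$. Time $n$ belongs to one of the first $n+1$ tours, so $QP^n(A)\le(n+1)\kappa(A)$. Thus

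$$\pi(A)\le2n\,\kappa(A)+a(n)/c\qquad(n\ge1).$$

The choice $n=v(c\,\pi(A)/2)$ gives (10) with $C=4$ and $W(u)=v(cu/2)$. Since $G(u)\le G(cu/2)$,

$$\int_0^1W^{p-1}G^p\,du\le\frac2c\int_0^1v^{p-1}G^p\,du,$$

and Theorem 3(b) applies.

(b) We use a queue with infinitely many servers. Let $L(u)=v(2u)$. At each integer time, independently, customers arrive whose labels form a Poisson process on $(0,1)$ with intensity $du/L(u)$. A customer with label $u$ is present for $L(u)$ consecutive times, starting on arrival. The state $X_n$ lists the finitely many customers present, with their labels and remaining times. It also includes a fresh standard exponential variable $e_n$. Running the queue from the infinite past defines $\pi$. Under $\pi$, the labels present form a Poisson process of unit intensity on $(0,1)$.

Two copies driven by the same arrivals and the same $e_n$ agree once their initial customers have left. Hence $P^n(x,\cdot)\to\pi$ in total variation for every $x$, and the chain is Harris ergodic. Under $\pi$, the probability that some initial customer remains at time $n$ is at most the Lebesgue measure of $\{u:L(u)>n\}$, which is at most $a(n)/2$. Coupling two copies with independent stationary starts gives

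$$\alpha(n)\le\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)\le a(n).$$

The same coupling gives $\|P^n(x,\cdot)-\pi\|\le a(n)/2$ once the customers in $x$ have left. This proves the claim about geometric ergodicity in Remark 5.

Let $s$ be the indicator that the queue is empty, and let $Q$ be the law of the state following an empty queue. Let $M$ be the smallest label present, or $1+e_n$ if there is none. Then $M$ is standard exponential under $\pi$, so $g=G(1-e^{-M})$ has $g^*=G$.

Under $Q$, the smallest label has density at least $e^{-1}/L(u)$ on $(0,1)$. When it equals $u$, the tour lasts at least $L(u)$ steps, and $g\ge G(u)$ during those steps. Therefore

$$E_QS(g)^p\ge e^{-1}\int_0^1L(u)^{p-1}G(u)^p\,du\ge e^{-1}\int_0^{1/2}v(2u)^{p-1}G(2u)^p\,du=\infty.\qquad\square$$

## 4 Regeneration and the Gibbs Sampler

### 4.1 Background

Geometric ergodicity is often established for one version of a sampler, while the minorization is more convenient for another. Theorem 2 reduces the comparison of their tour moments to a comparison of hitting probabilities.

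Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to $L^2(\pi)$, and put $\mathcal E(f,h)=\langle f,(I-P)h\rangle$. The subscript $0$ marks the objects belonging to a second chain and its minorization.

Comparison of asymptotic variances through $\mathcal E$ goes back to Peskun [1973] and Tierney [1998]. Gaudillière and Landim [2014] compare capacities of nonreversible chains under a sector condition. Case (ii) below adapts their idea to tours.

**Theorem 5.** *Let $P$ and $P_0$ be Harris ergodic with the same invariant distribution, each with a minorization of the form (1). Suppose that either*

*(i) $P=P_0$, or*

*(ii) for some $\Lambda<\infty$ and all bounded $f,h$, we have $\mathcal E_0(f,h)^2\le\Lambda\,\mathcal E(f,f)\,\mathcal E_0(h,h)$.*

*Then there is a constant $C$ such that, for every $\pi$-integrable $g$, every $p\ge1$ and every $\Psi$ of order $p$,*

$$E_Q\Psi\big(S(|g|)\big)\le E_{Q_0}\Psi\big(Cp\,S_0(|g|)\big).$$

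*Proof.* We first show that $\kappa_0\le C_1\kappa$ for some $C_1\ge1$. Fix $A$, and let $\phi(x)$ be the probability that a tour started at $x$ visits $A$. Then $Q\phi=\kappa(A)$. Also $\phi=1$ on $A$ and $\phi=K\phi$ off $A$. The function

$$\phi-K\phi=(I-P)\phi+\kappa(A)\,s \tag{15}$$

is therefore nonnegative, vanishes off $A$, and has $\pi$-integral $c\,\kappa(A)$. The corresponding statements hold for $\phi_0$.

In case (i), (15) gives $P\phi\le\phi+\kappa(A)s$. Hence $\chi=\phi+\kappa(A)V_0s$ satisfies $K_0\chi\le\chi$, and $\chi\ge1$ on $A$. Optional stopping and (4) give

$$\kappa_0(A)\le Q_0\chi=Q_0\phi+\kappa(A)\,c/c_0.$$

Choose $n$ with $\delta=QP^ns_0>0$. Then $\delta\,Q_0\phi\le QP^{n+1}\phi\le(n+2)\kappa(A)$. As $n$ does not depend on $A$, the claim follows.

In case (ii), take the inner product of $\phi$ with (15) and with its analogue for $\phi_0$. Since $\phi=1$ on $A$,

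$$\mathcal E(\phi,\phi)\le c\,\kappa(A),\qquad\mathcal E_0(\phi,\phi_0)=\big(c_0-E_\pi[s_0\phi]\big)\kappa_0(A).$$

Likewise $\mathcal E_0(\phi_0,\phi_0)\le c_0\kappa_0(A)$. By (4) and the Markov property,

$$E_\pi\phi\le c\,E_Q[N;\ \text{the tour visits }A].$$

Because $N$ is integrable, there is a $\tau>0$, independent of $A$, such that $E_\pi\phi\le c_0/2$ when $\kappa(A)\le\tau$. For these sets, (ii) gives

$$\big(c_0\kappa_0(A)/2\big)^2\le\Lambda\,c\,c_0\,\kappa(A)\,\kappa_0(A),$$

so $\kappa_0(A)\le4\Lambda c\,\kappa(A)/c_0$. For the other sets, $\kappa_0(A)\le1\le\kappa(A)/\tau$. This proves the claim.

In both cases,

$$m(t)\le\frac{c_0}c\,m_0(C_1t)\le\frac{C_1c_0}c\,\hat m_0(t).$$

The right side is concave, so $Z^{**}\le(C_1c_0/c)Z_0^{**}$. Apply the upper bound in (7), then majorization, and then the lower bound in (6) for the second chain. □

By the Cauchy–Schwarz inequality, (ii) holds when $P_0$ is reversible and $\mathcal E_0(f,f)\le\Lambda\,\mathcal E(f,f)$ for all bounded $f$. The kernel $P$ need not be reversible.

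We now verify (ii) for Gibbs samplers. Let the state consist of $d$ blocks, and let $\Pi_i$ redraw block $i$ from its full conditional distribution. Each $\Pi_i$ is an orthogonal projection on $L^2(\pi)$. By a *scan* we mean a finite mixture, with fixed positive weights, of products $\Pi_{i_1}\cdots\Pi_{i_l}$, such that every index occurs in at least one product. This includes systematic scans in any order, random permutation scans, and any fixed number of random scan updates.

**Corollary 1.** *Consider two scans with the same target and blocks, each Harris ergodic and each with a minorization of the form (1). Let $g$ be $\pi$-integrable and let $\Psi$ have some order $p\ge1$. Then $E_Q\Psi(S(|g|))$ is finite for one scan if and only if it is finite for the other. In particular, their tour lengths have the same finite moments.*

*Proof.* First let $P=\Pi_{i_1}\cdots\Pi_{i_l}$, and write $\mathcal D_P(h)=\sum_{j=1}^l\|h-\Pi_{i_j}h\|^2$. Put $f_0=f$ and $f_j=\Pi_{i_j}f_{j-1}$. Since $f_{j-1}-f_j$ is orthogonal to the range of $\Pi_{i_j}$,

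$$\mathcal E(f,h)=\langle f-f_l,h\rangle=\sum_{j=1}^l\langle f_{j-1}-f_j,\ h-\Pi_{i_j}h\rangle,$$

and

$$\sum_{j=1}^l\|f_{j-1}-f_j\|^2=\|f\|^2-\|f_l\|^2\le2\,\mathcal E(f,f).$$

Thus $\mathcal E(f,h)^2\le2\,\mathcal E(f,f)\,\mathcal D_P(h)$. Taking $h=f$ gives $\mathcal E(f,f)\le2\mathcal D_P(f)$, and so $\mathcal E(f,h)^2\le4\mathcal D_P(f)\mathcal D_P(h)$. Moreover, $f_j$ lies in the range of $\Pi_{i_j}$, whence

$$\|f-\Pi_{i_j}f\|^2\le\|f-f_j\|^2\le2l\,\mathcal E(f,f).$$

Now let $\mathcal D(f)=\sum_{i=1}^d\|f-\Pi_if\|^2$. Summing over the products in a mixture shows that every scan satisfies

$$\mathcal E(f,h)^2\le C\,\mathcal D(f)\,\mathcal D(h),\qquad\mathcal D(f)\le C\,\mathcal E(f,f)$$

for some $C$. Hence (ii) holds for any two scans, in either order. □

Chlebicka, Łatuszyński, and Miasojedow [2025] proved that a spectral gap passes between systematic and random scans. Corollary 1 is an analogue for tour moments that also applies when no scan has a gap.

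Combined with Remark 5, it weakens both hypotheses of Theorem 1 for Gibbs samplers. Among the scans covered by the corollary, it is enough that *one* be geometrically ergodic and that $E_\pi g^2\log(e+|g|)<\infty$. Regenerative standard errors are then valid for all of them.

### 4.2 An Example

We use a staircase target of the kind studied by Tan, Jones, and Hobert [2013]. Let $w_i>0$ satisfy $\sum_{i\ge1}w_i=1/2$, set $w_0=0$, and put

$$\pi(i,i)=\pi(i+1,i)=w_i,\qquad i\ge1.$$

Every scan is Harris ergodic on this countable support, and any single state provides a minorization. Let $g$ be a $\pi$-integrable function of the first coordinate.

By Corollary 1 we may choose the scan and the minorization. Update the second coordinate and then the first, and end a tour whenever the first coordinate equals 1. The first coordinate is then a birth and death chain, to which we apply Theorem 2. Its stationary probabilities are $w_i+w_{i-1}$, and its stationary flow from $i$ to $i+1$ is $w_i/2$.

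A tour visits a set of integers exactly when it visits the least element. By the gambler's ruin formula, $\kappa(A)=1/R_{\min A}$, where

$$R_1=1,\qquad R_k=2w_1\sum_{i=1}^{k-1}\frac1{w_i}\quad(k\ge2).$$

Put $M_k=\sum_{i\ge k}|g(i)|(w_i+w_{i-1})$. Then $m(t)=M_k/c$ for $1/R_k\le t<1/R_{k-1}$. So for every scan, every minorization (1) and every $p>1$,

$$E_QS(|g|)^p<\infty\quad\Longleftrightarrow\quad\sum_{k\ge2}\big(R_k^{p-1}-R_{k-1}^{p-1}\big)M_k^p<\infty.$$

Take $w_i$ proportional to $i^{-4}$. With $g\equiv1$, the criterion shows that $E_QN^p<\infty$ exactly when $p<5/2$. No scan is geometrically ergodic, so Theorem 1 does not apply. For $p=2$, the criterion is $\sum_kk^4M_k^2<\infty$. Consider

$$g_1(i)=i\,1(i\text{ is a power of }2),\qquad g_2(i)=i^{3/4}.$$

For $g_1$, $M_k$ is of order $k^{-3}$. The series converges, and regenerative standard errors are valid for every scan. For $g_2$, $M_k$ is of order $k^{-9/4}$, and $E_QS(g_2)^2=\infty$ for every scan.

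Yet $\pi(g_1>y)$ and $\pi(g_2>y)$ are both of order $y^{-4}$. Thus (3) separates two functions that cannot be told apart by the mixing rate of the chain and the order of their tails.
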